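# Constant-Factor Bayesian Pool-based Active Learning for Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a polynomial-time algorithm can approach the optimal policy in Bayesian pool-based active learning (AL). The known general guarantees deteriorate with the number $n$ of hypotheses. We show that this dependence can be replaced by a dependence on the VC dimension $d$. For the minimum cost problem with a uniform prior and arbitrary query costs, we give an $O(d\min\{d,\log\log n\})$-approximation. This is a constant factor for every class of bounded VC dimension, whereas the greedy algorithm loses a factor $\Omega(\log n/\log\log n)$ even when $d=2$. For any prior and any bounded loss, enlarging the budget by the same factor lets us match the optimal risk up to any fixed accuracy. The same holds for the optimal worst-case risk over a polytope of priors, so nearly optimal protection against prior misspecification can be computed efficiently. For identification in the worst case, we obtain the ratio $O(d\log^3\mathrm{OPT})$. The proofs round a new linear relaxation of adaptive policies.

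## Introduction

In Bayesian pool-based AL, a learner holds a pool of unlabeled examples and a prior on their labelings, and it buys labels one at a time. Computing the best policy is NP-hard (Hyafil and Rivest 1976), so the theory rests on approximation algorithms.

Cuong, Ye, and Lee (2016) showed that an $\alpha$-approximate algorithm remains nearly $\alpha$-approximate when its prior is slightly wrong. This leaves three gaps. First, for identifying the labeling, the available $\alpha$ grows with the number $n$ of hypotheses. Second, for a fixed budget, the constant-factor guarantees concern surrogate utilities such as version space reduction, and do not bound the loss of the final prediction. Third, a perturbation bound does not find a good policy when very different priors are plausible.

This paper addresses all three for noiseless labels. Let $d$ be the VC dimension, and let $\kappa=O(d\min\{d,\log\log n\})$. We give polynomial-time algorithms with the following guarantees.

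- **Fixed budget.** For any prior and any loss in $[0,1]$, a budget larger by a factor $O(\kappa\gamma^{-1}\log(2/\gamma))$ suffices to come within $\gamma$ of the optimal risk (Theorem 2). No submodularity is assumed.
- **Minimum cost.** The expected cost of identification can be approximated within $O(\kappa+\log(p_{\max}/p_{\min}))$, and hence within $O(d^2)$ for a uniform prior (Theorem 3). The worst-case number of queries can be approximated within $O(d\log^3\mathrm{OPT})$ (Theorem 4).
- **Sets of priors.** The Bayesian guarantees extend to the best policy for a whole set of candidate priors (Theorem 6).

Our linear program has a variable for the probability that example $x$ is queried when the truth is $h$. The learner does not know $h$, so it weights $x$ by the largest posterior quartile of these variables seen so far. It then samples uncertain examples in proportion to their weights. The weights depend on the labels already observed, so the usual VC bounds for a fixed distribution do not apply. The main technical step is a potential function that handles this dependence without a logarithmic loss.

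**Related Works:** The minimum cost problem is also called the optimal decision tree problem. Generalized binary search has ratio $O(\log(1/p_{\min}))$ (Kosaraju, Przytycka, and Borgstrom 1999; Dasgupta 2004; Golovin and Krause 2011). The ratio $O(\log n)$ is attainable for all priors and costs (Gupta, Nagarajan, and Ravi 2017; Szyfelbein 2026), and improving it in general is NP-hard (Chakaravarthy et al. 2011).

For a uniform prior and unit costs, Li, Liang, and Mussmann (2020) proved that the greedy ratio is $O(\log n/\log\mathrm{OPT})$, and they obtained constant ratios in subexponential time. Polynomial-time constant ratios were known for special structures such as search in trees (Jacobs et al. 2010). For the worst case, Arkin et al. (1993) gave an $O(\log n)$ ratio in their study of geometric classes. Price and Zhou (2023) compete with the optimal PAC label complexity up to the logarithm of a covering number. They also allow adversarial noise, which we do not. To our knowledge, no ratio depending only on $d$ was known for these problems. The closest analogue is the $O(d\log(d\,\mathrm{OPT}))$ set cover algorithm of Brönnimann and Goodrich (1995).

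Several ingredients have precedents. Sampling by posterior disagreement comes from query by committee (Freund et al. 1997). Our bound on the total weight adapts the heavy-query argument of Impagliazzo and Rudich (1989). Masses of shattered sets were used by Hanneke (2012) and Goel et al. (2023), and Blanchard et al. (2026) combine all set sizes into one weighted potential. Our potential squares these masses and integrates over a scale parameter, which keeps it stable when the measure changes. Using a failed rounding as a separation oracle follows Carr et al. (2000).

## Preliminaries

Let $\mathcal X$ be a finite pool, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a set of $n\ge2$ hypotheses, given as a table. A class *shatters* $S\subseteq\mathcal X$ if it realizes all labelings of $S$. Its VC dimension is the largest size of such a set. We are given an upper bound $d$ on the VC dimension of $\mathcal H$, and we put
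$$\kappa=d\cdot\min\{d,\ 1+\lceil\ln\log_2 n\rceil\}\le d^2 .$$

Querying $x$ costs $c(x)>0$ and reveals its true label. The learner finally chooses an output $o$ from a given list $\mathcal O$ and suffers a loss $\ell(h,o)\in[0,1]$. A deterministic *policy* is a binary tree with examples at its internal nodes and outputs at its leaves. No example is repeated on a path. A randomized policy is a distribution on such trees.

We write $c(\pi,h)$ and $\ell(\pi,h)$ for the expected cost and loss of $\pi$ when the truth is $h$. Their means under a prior $p$ are $c^{\rm avg}_p(\pi)$ and $\mathrm{risk}_p(\pi)$. A policy has *budget* $k$ if every path costs at most $k$.

For a distribution $q$ on $\mathcal H$, let $q[y;x]$ be the probability that $x$ has label $y$. Define
$$v_q(x)=\min\{q[0;x],\,q[1;x]\},\qquad R(q)=\min_{o\in\mathcal O}\ \mathbb E_{h\sim q}\,\ell(h,o).$$

All input numbers are rational. An algorithm is *efficient* if its output always meets the stated guarantee and its expected running time is polynomial in the input size and, where present, $1/\gamma$. The degree of the polynomial does not depend on $d$.

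## Relaxation and Rounding

We describe a policy by the probability $\xi(h,x)$ that it queries $x$ when the truth is $h$, and by its losses $r(h)=\ell(\pi,h)$. These numbers satisfy the following linear inequalities, proved in Appendix A.

**Lemma 1.** *Let $q$ be a distribution on $\mathcal H$. For each $x$, let $B_x\subseteq\mathcal H$ satisfy $q[B_x]\ge3/4$. Then every policy satisfies*
$$R(q)\le\sum_h q[h]\,r(h)+8\sum_x v_q(x)\sum_{h\in B_x}q[h]\,\xi(h,x).\tag{1}$$

Now let $\xi$ and $r$ have arbitrary entries in $[0,1]$. Define the upper quartile
$$Q_q(x)=\min\{t\ge0:\ q[\{h:\xi(h,x)\le t\}]\ge3/4\}.$$
We say that $(\xi,r)$ *passes the test at $q$* if
$$R(q)\le\sum_h q[h]\,r(h)+8\sum_x v_q(x)\,Q_q(x).\tag{2}$$
If the test fails, the sets $B_x=\{h:\xi(h,x)\le Q_q(x)\}$ give a violated inequality (1).

Algorithm 1 queries until the last term of (2) is small.

> **Algorithm 1: Quartile rounding**
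>
> **Input:** a prior $p$, an array $\xi\in[0,1]^{\mathcal H\times\mathcal X}$, and a threshold $\tau>0$.
>
> Set $q\gets p$ and $M\gets0$. Repeat:
> 1. Set $M(x)\gets\max\{M(x),Q_q(x)\}$ for all $x$.
> 2. Let $U=\sum_xM(x)v_q(x)$. If $U<\tau$, stop.
> 3. Draw $x$ with probability proportional to $M(x)v_q(x)/c(x)$.
> 4. Query $x$ and condition $q$ on its label.

The next theorem is our main technical result. Appendix B contains its proof.

**Theorem 1.** *For $h\sim p$, the expected cost of the queries made by Algorithm 1 is at most*
$$\frac{7000\,\kappa}{\tau}\sum_{h,x}p[h]\,c(x)\,\xi(h,x).$$
*The bound also holds if the run is cut short, or if it is resumed with the same $M$ and the updated posterior after other queries have been made.*

## Approximation: Fixed Budget Problem

We first consider the budgeted problem, with the loss of the final output as the objective. Let $\mathrm{OPT}_k(p)$ be the least risk under $p$ of a policy with budget $k$. The following theorem is proved in Appendix C.

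**Theorem 2.** *Given a prior $p$, a budget $k$, and $\gamma\in(0,1)$, we can efficiently compute a deterministic policy $\pi$ with budget $O(\kappa k\gamma^{-1}\log(2/\gamma))$ such that*
$$\mathrm{risk}_p(\pi)\le\mathrm{OPT}_k(p)+\gamma .$$

**Application to a Perturbed Prior:** Suppose the loss is defined for all labelings of the pool. Changing the prior from $p_1$ to $p_0$ changes every risk by at most $\|p_1-p_0\|_1/2$. Applying this twice, as in Cuong, Ye, and Lee (2016), gives the following corollary. The true prior need not be supported on $\mathcal H$.

**Corollary 1.** *If $\pi$ is computed by Theorem 2 from a prior $p_1$ on $\mathcal H$, then for every prior $p_0$ on $\{0,1\}^{\mathcal X}$,*
$$\mathrm{risk}_{p_0}(\pi)\le\mathrm{OPT}_k(p_0)+\gamma+\|p_1-p_0\|_1 .$$

## Approximation: Minimum Cost Problem

In this section, $\mathcal O=\mathcal H$ and $\ell(h,o)=\mathbf 1(o\ne h)$, so that $R(q)=1-\max_hq[h]$. A policy is *identifying* if its loss is zero on all of $\mathcal H$. Such a policy satisfies (1) with $r=0$. It must rule out every other hypothesis, so it also satisfies
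$$\sum_{x:\,g(x)\ne h(x)}\xi(h,x)\ge1\qquad\text{for all }g\ne h\text{ in }\mathcal H.\tag{3}$$

### The Average Case

Let $p$ have full support, with largest and smallest probabilities $p_{\max}$ and $p_{\min}$. Let $\mathrm{OPT}(p)$ be the least expected cost of an identifying policy. The following theorem is proved in Appendix D.

**Theorem 3.** *We can efficiently compute an identifying policy $\pi$ with*
$$c^{\rm avg}_p(\pi)\le O\Big(\kappa+\log\frac{p_{\max}}{p_{\min}}\Big)\,\mathrm{OPT}(p).$$
*For any $\delta\in(0,1]$, we can also efficiently compute a policy with risk at most $\delta$ and expected cost $O(\kappa+\log(1/\delta))\,\mathrm{OPT}(p)$.*

The second ratio does not depend on the prior at all.

**Application to Geometric Classes:** Halfspaces, balls, and axis-parallel boxes in a fixed dimension have bounded VC dimension. They induce polynomially many labelings of a pool.

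**Corollary 2.** *For the uniform prior on any set of labelings induced by one of these classes, the minimum cost problem with arbitrary query costs has a constant-factor approximation. Its expected running time is polynomial in the size of the pool and the encoding length of the costs.*

### The Worst Case

With no prior, the objective is the depth of the policy tree. The same inequalities give the following theorem, proved in Appendix E.

**Theorem 4.** *Assume unit costs, and let $k^*$ be the least depth of a deterministic identifying policy. We can efficiently compute one of depth $O(d\,k^*\log^3(2k^*))$.*

When $d$ is constant and $k^*$ is polylogarithmic in $n$, the ratio is $O((\log\log n)^3)$, compared with the earlier $O(\log n)$.

### Discussions

For binary labels and unit costs, generalized binary search, maximum Gibbs error, least confidence, and maximum entropy all query a maximizer of $v_q(x)$. We call this rule *greedy*. The next theorem shows that no analysis of greedy can give Theorem 3. It also shows that $\kappa$ is within a factor $O(\min\{d,\log\log n\})$ of the best ratio obtainable from our relaxation. See Appendix F for the proof.

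**Theorem 5.** *Assume unit costs and a uniform prior.*

*(a) There are arbitrarily large instances with $d=2$, whose hypotheses are linear classifiers in $\mathbb R^5$, on which greedy has expected cost $\Omega(\log n/\log\log n)\cdot\mathrm{OPT}(p)$.*

*(b) For every $d$, there is an instance of VC dimension $d$ with $\mathrm{OPT}(p)=d$ in which (1) and (3) have a solution with $r=0$ and cost $2$ on every hypothesis.*

Our results extend to $2^b$ labels if each example is replaced by $b$ binary examples of the same cost. This multiplies the optimum by at most $b$, and $d$ then refers to the encoded class.

## Sets of Priors

A modeler may know only that the prior lies in a set $\mathcal P$. We allow any polytope of priors on $\mathcal H$ described by a list of linear inequalities, possibly with auxiliary variables. Examples are an $\ell_1$ ball, all mixtures of given components, and the set of all priors. The following theorem is proved in Appendix G.

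**Theorem 6.** *(a) Given $\mathcal P$, $k$, and $\gamma\in(0,1)$, we can efficiently compute a randomized policy $\pi$ with budget $O(\kappa k\gamma^{-1}\log(2/\gamma))$ such that*
$$\max_{p\in\mathcal P}\mathrm{risk}_p(\pi)\le\min_{\pi'}\max_{p\in\mathcal P}\mathrm{risk}_p(\pi')+\gamma,$$
*where $\pi'$ ranges over randomized policies with budget $k$.*

*(b) Let $p_1,\dots,p_N$ be priors with full support, each with $p_{\max}/p_{\min}\le\rho$. Suppose we are given targets $\beta_i$ such that some randomized identifying policy has expected cost at most $\beta_i$ under each $p_i$. Then we can efficiently compute one with expected cost $O(\kappa+\log\rho)\,\beta_i$ under each $p_i$.*

Part (b) concerns the mixture setting of Cuong, Ye, and Lee (2016), in which the true prior is one of several components. It approximates every achievable trade-off among the components, with a factor independent of their number.

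**Application to PAC Active Learning:** Fix a distribution $\nu$ on the pool. Apply part (a) with all priors, $\mathcal O=\mathcal H$, and $\ell(h,o)=\mathbf 1(\nu[h\ne o]>\epsilon)$.

**Corollary 3.** *Suppose some learner uses at most $k$ labels and, for every target in $\mathcal H$, outputs a member of $\mathcal H$ with error at most $\epsilon$ with probability at least $1-\delta$. Then we can efficiently compute a learner that uses $O(\kappa k\gamma^{-1}\log(2/\gamma))$ labels and does so with probability at least $1-\delta-\gamma$.*

For constant $\gamma$, the overhead is $O(d^2)$ regardless of $\epsilon$.

## Conclusion

We showed that the VC dimension controls the approximability of Bayesian pool-based AL, for one prior or a set of priors. The results assume noiseless labels and an explicit list of hypotheses, and the fixed budget guarantees require a larger budget. We have not optimized the constants. We also do not know whether the gap of our relaxation is linear or quadratic in $d$.

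## Appendix

### A. Proof of Lemma 1

The right side of (1) is linear in $(\xi,r)$, so we may assume the policy is deterministic. Let $g$ give each example a most probable label under $q$. On the labeling $g$, suppose the policy queries $x_1,\dots,x_t$ and outputs $o$. Let $H_i$ be the set of hypotheses agreeing with $g$ on $x_1,\dots,x_i$, and put $\eta=1-q[H_t]$. Every member of $H_t$ receives the output $o$, so
$$R(q)\le\mathbb E_{h\sim q}\,\ell(h,o)\le\sum_hq[h]r(h)+\eta .$$

Let $s$ be the first index with $q[H_s]<1/2$, or $s=t$ if there is none. By the union bound,
$$\sum_{i\le s}v_q(x_i)\ge1-q[H_s]\ge\min\{\eta,1/2\}\ge\eta/2 .$$
For $i\le s$ we have $q[H_{i-1}]\ge1/2$, and $\xi(h,x_i)=1$ on $H_{i-1}$. Thus $\sum_{h\in B_{x_i}}q[h]\xi(h,x_i)\ge1/4$. The last term of (1) is therefore at least $\eta$. ∎

### B. Proof of Theorem 1

**The potential.** Fix a nonempty $V\subseteq\mathcal H$ and weights $w:\mathcal X\to\mathbb R_{\ge0}$. Put $A=\sum_xw(x)$, $L=\log_2n$, and $w^S=\prod_{x\in S}w(x)$. Let $\mathcal S$ be the family of sets shattered by $V$. It contains $\emptyset$ and is closed under taking subsets. For $a>0$, define
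$$z_i(a)=a^{-i}\sum_{S\in\mathcal S,\ |S|=i}w^S,\qquad z_i^x(a)=a^{-i}\sum_{\substack{|S|=i,\ x\notin S\\ S\cup\{x\}\in\mathcal S}}w^S .$$
Then $z_0=1$, $z_i=0$ for $i\notin\{0,\dots,d\}$, and $0\le z_i^x\le z_i$. Omitting the argument $a$, put
$$W=\sum_iz_i^2,\qquad\sigma_K=\frac1W\sum_iz_iz_{i+K},\qquad b_x=\frac1W\sum_iz_iz_i^x .$$
We have $W\ge1$ and $\sigma_K,b_x\in[0,1]$. Finally, define
$$\Psi(V,w)=\int_{A/L}^\infty\ln W(a)\,da+\frac AL\log_2|V|,\qquad D(x)=\int_0^\infty(1-b_x(a))\,da .$$

The potential $\Psi$ is finite because $\ln W=O(a^{-2})$ as $a\to\infty$. It is nonnegative, vanishes at $w=0$, and does not increase when $V$ shrinks.

We will use the following estimate twice. If $z_{i+1}>0$, then $z_{i+1}/z_i=\lambda/a$ for a constant $\lambda>0$. Hence
$$\int_0^\infty\frac{z_iz_{i+1}}{W}\frac{da}a\le\int_0^\infty\frac{z_iz_{i+1}}{z_i^2+z_{i+1}^2}\frac{da}a=\int_0^\infty\frac{\lambda\,da}{a^2+\lambda^2}=\frac\pi2 .$$
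Summing over $0\le i<d$ gives
$$\int_0^\infty\sigma_1\,\frac{da}a\le\frac{\pi d}2 .\tag{4}$$

**Lemma 2.** *Increasing the weights by a total of $\Delta$ increases $\Psi$ by at most $5\kappa\Delta/d$.*

*Proof.* Since $\partial z_{i+1}/\partial w(x)=z_i^x/a\le z_i/a$, we have $\partial\ln W/\partial w(x)\le2\sigma_1/a$. Raising the lower limit of the integral cannot increase $\Psi$. Thus, for $A>0$,
$$\frac{\partial\Psi}{\partial w(x)}\le1+2\int_{A/L}^\infty\sigma_1\,\frac{da}a .$$
By (4), the integral is at most $\pi d/2$. Also $z_{i+1}\le(A/a)z_i$ for $i\ge0$, so $\sigma_1\le\min\{1,A/a\}$, and the integral is at most $1+\ln L$. The derivative is therefore at most $5\kappa/d$. The identity $\Psi(V,\theta w)=\theta\Psi(V,w)$ extends the bound to the starting point $w=0$. ∎

**Lemma 3.** *Suppose the label of $x$ splits $V$ into nonempty sets $V_0$ and $V_1$. Then*
$$\sum_{y\in\{0,1\}}\big(\Psi(V,w)-\Psi(V_y,w)\big)\ge D(x).$$

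*Proof.* If both $V_0$ and $V_1$ shatter $S$, then $x\notin S$ and $V$ shatters $S\cup\{x\}$. Marking the quantities of $V_y$ with a superscript, we obtain $z_i^{(0)}+z_i^{(1)}\le z_i+z_i^x$. Since $z_i^{(y)}\le z_i$,
$$W^{(0)}+W^{(1)}\le\sum_iz_i(z_i+z_i^x)=(1+b_x)W .$$
The inequality $\ln(1/t)\ge1-t$ now gives $\sum_y\ln(W/W^{(y)})\ge1-b_x$. This accounts for the part of $D(x)$ with $a\ge A/L$. The remaining part is at most $A/L$. The second term of $\Psi$ covers it, because $\sum_y\log_2(|V|/|V_y|)\ge2$. ∎

The next lemma shows that little weight can lie on examples with small $D(x)$.

**Lemma 4.** $\displaystyle\sum_{x:\,w(x)>0}w(x)/D(x)\le350\,d$, *where $1/\infty=0$.*

*Proof.* Let $Y(a)=\{x:b_x(a)\ge1/2\}$ and $y(a)=a^{-1}\sum_{x\in Y(a)}w(x)$. The set of $a$ with $x\notin Y(a)$ has Lebesgue measure at most $2D(x)$. As $a^{-2}$ is decreasing,
$$\int_{\{a:\,x\in Y(a)\}}\frac{da}{a^2}\ge\int_{2D(x)}^\infty\frac{da}{a^2}=\frac1{2D(x)} .$$
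Multiplying by $w(x)$ and summing gives
$$\sum_{x:\,w(x)>0}\frac{w(x)}{D(x)}\le2\int_0^\infty y(a)\,\frac{da}a .\tag{5}$$

Fix $a$ with $y=y(a)>0$. By the definition of $Y$,
$$\frac y2\le\sum_{x\in Y}\frac{w(x)}a\,b_x=\frac1W\sum_iz_i\sum_{S\in\mathcal S,\ |S|=i+1}\frac{w^S}{a^{i+1}}\,|S\cap Y| .\tag{6}$$
For integers $K\ge1$ and $J\ge0$, we have $J\le K+\binom J{K+1}$. Taking expectations with $J\sim\mathrm{Binomial}(j,\theta)$ gives
$$\theta j\le K+\theta^{K+1}\binom j{K+1}\qquad(0<\theta\le1).\tag{7}$$
Removing $K+1$ elements of $Y$ from a shattered set leaves a shattered set. Therefore
$$\sum_{S\in\mathcal S,\ |S|=i+1}\frac{w^S}{a^{i+1}}\binom{|S\cap Y|}{K+1}\le z_{i-K}\,\frac{y^{K+1}}{(K+1)!}.\tag{8}$$
Multiply (6) by $\theta$, apply (7) with $j=|S\cap Y|$, and then apply (8). Writing $t=\theta y$, we get
$$\frac t2\le K\sigma_1+\frac{t^{K+1}}{(K+1)!}\,\sigma_K\qquad\text{for all }0<t\le y\text{ and }K\ge1.\tag{9}$$

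If $y<4$, take $K=1$ and $t=y$. This gives $y\le18\sigma_1$.

If $y\ge4$, take $K=\lfloor y/4\rfloor$ and $t=4K$. Using $\sigma_1\le1$ and $K!\ge(K/e)^K$, we obtain
$$\sigma_K\ge\frac{K\,(K+1)!}{(4K)^{K+1}}\ge\frac12(4e)^{-K}\ge(8e)^{-K}.$$
To bound $\sigma_K$ from above, put $u=\ln a$ and
$$G(u)=\ln W(e^u),\qquad\Gamma(u)=\frac{G(u+4)+G(u-4)}2-G(u).$$
We have $z_i(a)z_{i+K}(a)=e^{-4K}z_i(ae^4)\,z_{i+K}(ae^{-4})$. The Cauchy–Schwarz inequality thus gives $\sigma_K\le e^{\Gamma-4K}$. Hence $\Gamma\ge(4-\ln(8e))K\ge0.9K$, and $y\le8K\le9\Gamma$.

The function $G$ is the logarithm of a nonnegative combination of $e^{-2iu}$ for $0\le i\le d$. It is therefore convex, with slope in $[-2d,0]$. Since
$$\Gamma(u)=\frac12\int_{-4}^4(4-|s|)\,G''(u+s)\,ds,$$
we have $\Gamma\ge0$ and $\int_{\mathbb R}\Gamma\,du=8\int_{\mathbb R}G''\,du\le16d$.

In both cases $y\le18\sigma_1+9\Gamma$. By (4), the right side of (5) is at most $2(9\pi d+144d)\le350d$. ∎

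**Charging the queries.** During Algorithm 1, let $V$ be the support of $q$ and let $w(x)=c(x)M(x)$. Consider one query. Write $v=v_q$ and $N=\sum_xM(x)v(x)/c(x)$. The conditional expected cost of the query is $U/N$.

Each label of $x$ has probability at least $v(x)$, and neither label increases $\Psi$. By Lemma 3, querying $x$ lowers $\Psi$ by at least $v(x)D(x)$ in expectation. Summing over the examples with $M(x)v(x)>0$, the Cauchy–Schwarz inequality and Lemma 4 give
$$U^2\le\sum_x\frac{M(x)v(x)^2D(x)}{c(x)}\cdot\sum_x\frac{w(x)}{D(x)}\le350d\sum_x\frac{M(x)v(x)^2D(x)}{c(x)} .$$
So the expected decrease of $\Psi$ is at least $U^2/(350dN)$. As $U\ge\tau$, this is at least $\tau/(350d)$ times the expected cost.

Every query of Algorithm 1 splits $V$, so there are fewer than $n$ of them. The potential starts at zero and stays nonnegative. Only Step 1 can increase it, even if other queries are inserted. By Lemma 2,
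$$\mathbb E[\text{cost}]\le\frac{350d}\tau\cdot\frac{5\kappa}d\sum_xc(x)\,\mathbb E[M_{\rm final}(x)].\tag{10}$$

**Bounding the weights.** Fix $x$ and $t\ge0$, and let $E=\{h:\xi(h,x)>t\}$. If $M_{\rm final}(x)>t$, then $q[E]>1/4$ at some time. The posterior probability $q[E]$ is a nonnegative martingale starting at $p[E]$, so this happens with probability at most $4p[E]$. Integrating over $t$ gives
$$\mathbb E[M_{\rm final}(x)]\le4\sum_hp[h]\,\xi(h,x).$$
Substituting into (10) proves the theorem. ∎

### C. Proof of Theorem 2

We begin with two tools that are also used later.

**Round or cut.** Suppose a polyhedron $\mathcal K$ is defined by rational inequalities of encoding length at most $\varphi$. Given a separation oracle, the ellipsoid method decides whether $\mathcal K$ is empty in time polynomial in $\varphi$ and the dimension (Grötschel, Lovász, and Schrijver 1988, Theorem 6.4.1).

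We replace the oracle by a routine that either returns a violated inequality or halts the whole computation with a policy. Suppose it never halts. Its answers are then valid for the empty polyhedron, so the method reports emptiness. They are also valid for the polyhedron defined by the returned inequalities, so these inequalities are infeasible. In particular, if $\mathcal K\ne\emptyset$, the routine produces a policy within polynomially many calls.

**Sampling a tree.** Our randomized procedures query only examples that split the current version space. Making their random choices independently at every node therefore produces a tree with at most $n$ leaves, in expected polynomial time. For each $h$, the path of $h$ in this tree has the same distribution as a run of the procedure.

**The polytope.** For a target $\beta$, let $\mathcal K_\beta$ consist of all $(\xi,r)$ with entries in $[0,1]$ such that
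$$\sum_xc(x)\xi(h,x)\le k\ \text{ for all }h,\qquad\sum_hp[h]r(h)\le\beta,$$
and such that all inequalities (1) hold for every $q=p[\,\cdot\mid V]$ with $p[V]>0$. These inequalities have polynomial encoding length. By Lemma 1, $\mathcal K_\beta\ne\emptyset$ when $\beta\ge\mathrm{OPT}_k(p)$.

**The routine.** Given $(\xi,r)$, first check the constraints other than (1), and return one if it is violated. Otherwise, put $\tau=\gamma/32$ and $T=14000\kappa k/\tau$.

A *phase* runs Algorithm 1 from the current posterior with $M=0$. It is abandoned just before any query that would take its cost above $T$. The constraint $\sum_xc(x)\xi(h,x)\le k$ holds for every $h$, so Theorem 1 bounds the expected cost of a full run by $T/2$ from any posterior. Each phase is thus abandoned with conditional probability at most $1/2$.

Run phases until one finishes or $J=\lceil\log_2(8/\gamma)\rceil$ have been abandoned. Then choose an output attaining $R(q)$. This procedure has budget $JT=O(\kappa k\gamma^{-1}\log(2/\gamma))$.

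In a sampled tree, the expected prior mass of the unfinished leaves is at most $\gamma/8$. Resample until this mass is at most $\gamma/4$, which takes at most two trials in expectation. Apply test (2) at every finished leaf. If it fails at some leaf, return the violated inequality. Otherwise, halt with the tree $\pi$. At a finished leaf $\sum_xv_q(x)Q_q(x)\le U<\tau$, so averaging (2) over the leaves gives
$$\mathrm{risk}_p(\pi)\le\sum_hp[h]r(h)+8\tau+\gamma/4\le\beta+\gamma/2 .$$

Try $\beta=0,\gamma/4,2\gamma/4,\dots$ in turn. The first value that yields a policy is at most $\mathrm{OPT}_k(p)+\gamma/4$. ∎

### D. Proof of Theorem 3

Let $\mathcal K_\beta$ consist of all $\xi$ with entries in $[0,1]$ that satisfy $\sum_{h,x}p[h]c(x)\xi(h,x)\le\beta$, the inequalities (3), and the inequalities (1) with $r=0$ and $q=p[\,\cdot\mid V]$. It is nonempty when $\beta\ge\mathrm{OPT}(p)$. As in Appendix C, it suffices to describe the routine at a point satisfying the constraints other than (1).

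Run Algorithm 1 with $\tau=1/16$. When it stops, apply test (2). If the test fails, end this branch and record the violated inequality. If it passes, then $R(q)<1/2$, so some $\hat h$ has $q[\hat h]>1/2$. We then *verify* $\hat h$ as follows.

Let $t=\sum_xc(x)\xi(\hat h,x)$, and let $\mu=p[V\setminus\{\hat h\}]$ for the current version space $V$. The examples costing more than $2t$ have total $\xi(\hat h,\cdot)$-weight at most $1/2$. So (3) holds for $\hat h$ on the other examples, with right side $1/2$. Average this over $g\in V\setminus\{\hat h\}$ with weights $p[g]$. If $\mu>0$, we find an example $x$ with $c(x)\le2t$ and
$$p[\{g\in V:g(x)\ne\hat h(x)\}]\ge\frac{c(x)}{2t}\,\mu .$$
While $\mu\ge\delta p[\hat h]$, query such an example. If a label contradicts $\hat h$, resume Algorithm 1 with the same $M$. Once $\mu<\delta p[\hat h]$, output $\hat h$.

Initially $\mu<p[\hat h]$, and each agreeing label multiplies $\mu$ by at most $e^{-c(x)/(2t)}$. A verification therefore costs at most $2t(1+\ln(1/\delta))$, including its last query.

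Each hypothesis $\hat h$ is verified at most once in a run. Its posterior exceeds $1/2$ when this begins, so it is verified with probability at most $2p[\hat h]$. Together with Theorem 1, this bounds the total expected cost by
$$C=\big(112000\,\kappa+4+4\ln(1/\delta)\big)\beta .$$

Sample trees until one has expected cost at most $2C$ under $p$. If it records a violated inequality, return that inequality. Otherwise, halt with the tree. A leaf with output $\hat h$ has error mass less than $\delta p[\hat h]$, so the risk is at most $\delta$. For $\delta=p_{\min}/p_{\max}$, each error mass is less than $p_{\min}$ and hence zero. The tree is then identifying.

Finally, try $\beta=2^j\min_xc(x)$ for $j=0,1,\dots$. Since $\mathrm{OPT}(p)\ge\min_xc(x)$, the first successful value is at most $2\,\mathrm{OPT}(p)$. ∎

### E. Proof of Theorem 4

We have $\log_2n\le k^*<n$. Try the integers $k\ge\log_2n$ in increasing order. Let $\mathcal K_k$ consist of all $\xi$ with entries in $[0,1]$ that satisfy the following constraints:

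- $\sum_x\xi(h,x)\le k$ for every $h$;
- the inequalities (3);
- the inequalities (1) with $r=0$, for every $q$ proportional to a vector with entries in $\{0,1,2^{-1},\dots,2^{-k}\}$.

This polytope is nonempty when $k\ge k^*$. Given a point satisfying the constraints other than (1), we construct either a violated inequality or an identifying tree of depth $O(dk\log^3(2k))$. Round or cut then proves the theorem.

**The procedure.** Put $\eta=1/32$. Maintain the version space $V$ and weights $M$, initially zero. Define
$$s(h)=\sum_x\min\{M(x),\xi(h,x)\}\le k,\qquad q[h]\propto2^{-\lfloor s(h)\rfloor}\ \text{ on }V .$$
If $\sum_x(Q_q(x)-M(x))_+<\eta$, stop. Otherwise, add to $M$ an *increment* $\mu$ of total weight $\eta$ with $0\le\mu\le(Q_q-M)_+$, filling the coordinates in a fixed order. Then make queries, as described below, to restore the invariant
$$\sum_{x:\,g(x)\ne h(x)}M(x)\le\eta\qquad\text{for all }g,h\in V,\tag{11}$$
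and repeat.

**Correctness.** Since $v_q\le2v_q(1-v_q)$, averaging (11) over independent $g,h\sim q$ gives $\sum_xM(x)v_q(x)\le\eta$. When the procedure stops, we thus have $\sum_xv_q(x)Q_q(x)\le3\eta/2$.

If test (2) fails, we have a violated inequality. If it passes, some $\hat h$ has $q[\hat h]\ge5/8$, and so $Q_q(x)\ge\xi(\hat h,x)$ for all $x$. By (3), every $g\ne\hat h$ then disagrees with $\hat h$ on $M$-weight at least $1-\eta$. By (11), $V=\{\hat h\}$.

**The number of increments.** For each $x$, the hypotheses with $\xi(h,x)\ge Q_q(x)$ have $q$-mass at least $1/4$. For each of them, coordinate $x$ of an increment adds $\mu(x)$ to $s(h)$. The increases $\Delta(h)\in[0,\eta]$ of $s(h)$ therefore satisfy $\mathbb E_q\Delta\ge\eta/4$.

Let $P=\sum_{h\in V}2^{-s(h)}$. We have $2^{-s(h)}/P\ge q[h]/2$ and $2^{-\Delta}\le1-\Delta/2$. So each increment multiplies $P$ by at most $1-\eta/16$, and queries do not increase $P$. Initially $P=n\le2^k$, and always $P\ge2^{-k}$. Every path thus has at most $T=710k$ increments.

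**Restoring the invariant.** Put $J=1+\lfloor\log_2T\rfloor$. After increment number $t$, let $2^j$ be the largest power of two dividing $t$. Let $\bar\mu$ be the sum of the last $2^j$ increments. Query a set that meets every disagreement set $\{x:g(x)\ne h(x)\}$ of $\bar\mu$-weight at least $\eta/J$, skipping examples that do not split $V$.

Such a set is an $\epsilon$-net with $\epsilon=1/(2^jJ)$. The disagreement sets have VC dimension $O(d)$ by Sauer's lemma. So a sample of size $O(d\epsilon^{-1}\log(2/\epsilon))$ from the normalized $\bar\mu$ is a net with probability at least $1/2$ (Haussler and Welzl 1987; Blumer et al. 1989). We check all pairs and resample if necessary.

The binary expansion of $t$ partitions the first $t$ increments into at most $J$ blocks whose nets have been queried. This proves (11). At most $T/2^j$ blocks have length $2^j$, so the depth is at most
$$\sum_{j<J}\frac T{2^j}\cdot O\big(d\,2^jJ\log(2TJ)\big)=O\big(dk\log^3(2k)\big).\qquad∎$$

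### F. Proof of Theorem 5

(a) We adapt the examples of Dasgupta (2004) and Li, Liang, and Mussmann (2020). Let $s\ge3$ and $t=\lceil s/\log_2s\rceil$. The hypotheses are the pairs $(i,u)$ with $1\le i\le2s$ and $0\le u<s^t$, so $\log n=\Theta(s)$. There are two types of examples.

- For each $s$-adic interval $I\subseteq\{0,\dots,s^t-1\}$, an *interval example* is positive exactly when $u\in I$.
- For each pair $(j,z)$ in the same range as $(i,u)$, a *threshold example* is positive exactly when $i=j$ and $u\le z$.

Two examples of the same type are positive on nested or disjoint sets of hypotheses, so they cannot be shattered. Hence the VC dimension is at most $2$.

For $I=\{f,\dots,g\}$, the two types are given by the signs of
$$(u-f+\tfrac12)(g+\tfrac12-u)\qquad\text{and}\qquad z+\tfrac12-u-s^t(i-j)^2 .$$
Both are linear in $(1,i,i^2,u,u^2)$, so the hypotheses are linear classifiers in $\mathbb R^5$.

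Using threshold examples, a policy can find $i$ by scanning and then find $u$ by binary search. Thus $\mathrm{OPT}(p)\le2s+\lceil t\log_2s\rceil=O(s)$.

Now suppose that the version space allows every $i$ and confines $u$ to a union of $j$ sibling intervals, where $2\le j\le s$. Each of these intervals has $v_q=1/j\ge1/s$. Every other interval example has a smaller value, and every threshold example has $v_q\le1/(2s)$. So greedy queries one of the siblings, and the version space keeps this form until $u$ is known. On each of the $t$ levels, the correct sibling is uniform, and greedy spends at least $(s-1)/2$ queries in expectation. Its ratio is $\Omega(t)=\Omega(\log n/\log\log n)$.

(b) Let $\mathcal H$ be the linear functions on $\mathcal X=\mathbb F_2^d$, and put $m=2^d$. The VC dimension and $\mathrm{OPT}(p)$ both equal $d$. Take $\xi\equiv2/m$, which costs $2$ on every hypothesis. Distinct hypotheses disagree on $m/2$ examples, so (3) holds. For every $q$,
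$$\sum_xv_q(x)\ge\frac12\sum_x\Pr_{g,h\sim q}[g(x)\ne h(x)]=\frac m4\Big(1-\sum_hq[h]^2\Big)\ge\frac m4R(q).$$
The last term of (1) is thus at least $3R(q)$. ∎

### G. Proof of Theorem 6

We use the ellipsoid method to combine policies, in the manner of Carr and Vempala (2002). Let $\Pi$ be a set of deterministic policies, each with a vector $f^\pi\in\mathbb Q^{\mathcal H}$ of polynomial encoding length. Let $\mathcal U$ be a polytope given in the same way as $\mathcal P$. For a threshold $\theta$, run the ellipsoid method on
$$\{u\in\mathcal U:\ \langle u,f^\pi\rangle\ge\theta\text{ for all }\pi\in\Pi\}.$$
Points outside $\mathcal U$ are separated by linear programming. At a point $u\in\mathcal U$, we try to find $\pi\in\Pi$ with $\langle u,f^\pi\rangle<\theta$ and return its inequality.

Suppose every attempt succeeds. As in Appendix C, the returned inequalities are infeasible. We then have polynomially many policies such that, for each $u\in\mathcal U$, one of them has value below $\theta$. By the minimax theorem, some mixture of them has value below $\theta$ on all of $\mathcal U$. Linear programming finds this mixture.

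(a) Take $\mathcal U=\mathcal P$ and $f^\pi(h)=\ell(\pi,h)$. Use Theorem 2 with accuracy $\gamma/3$ for each attempt, and let $\Pi$ consist of the policies within its budget. Let $\omega$ be the minimax risk in the statement. Since $\mathrm{OPT}_k(p)\le\omega$ for all $p\in\mathcal P$, every attempt succeeds when $\theta>\omega+\gamma/3$. Try the positive multiples of $\gamma/3$ in order, moving to the next when an attempt fails. The first successful threshold is at most $\omega+2\gamma/3$.

(b) Let $\Pi$ be the identifying policies, let $f^\pi(h)=c(\pi,h)$, and let $\mathcal U$ be the convex hull of the vectors $p_i/\beta_i$. Each $u\in\mathcal U$ is a positive multiple of a prior with $p_{\max}/p_{\min}\le\rho$. By assumption, some $\pi\in\Pi$ has $\langle u,f^\pi\rangle\le1$. Theorem 3 therefore finds one with value at most $\alpha=O(\kappa+\log\rho)$. Taking $\theta=2\alpha$ completes the proof. ∎
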